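# When is the boundary sensor needed? Stabilizing a feedforward ODE cascaded with a reaction-diffusion equation from the ODE output alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a chain of $n\ge3$ integrators driven through the equation $u_t=u_{xx}+cu$ and subject to in-domain and boundary disturbances. The chain contains an unknown, possibly time-dependent, feedforward nonlinearity with known linear growth rate $\theta$. Benabdallah and Dlala stabilize this cascade with two sensors, one on the ODE and one on the PDE. We ask for which $\theta$ the second sensor can be removed, if arbitrary causal controllers are allowed.

For $c\le0$ it can always be removed. For $c>0$ and $n=3$ it can be removed if and only if $\theta c<1$, however many modes are unstable. For $n\ge4$ and large $c$, the critical rate equals $(\log h/h)^{n-2}$ up to factors depending only on $n$, where $h$ is the sum of the unstable eigenvalues. Finite-dimensional linear time-invariant controllers tolerate at most a constant times $h^{-(n-2)}$.

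**Keywords:** ODE-heat cascade; disturbance-to-state stabilization; output feedback; feedforward systems; limits of feedback.

## 1 Introduction

Input-to-state stability bounds the state of a system by a decaying function of its initial value plus a function of the disturbances. The survey [12] describes the theory for PDEs. For an ODE driven through a heat equation, backstepping controllers go back to [8, 15]. Disturbances are treated in [17] for linear cascades, and output feedback in [3] for undisturbed nonlinear ones. In [16], one boundary measurement of the PDE suffices for a known linear ODE-heat-ODE system.

Benabdallah and Dlala [1] combine disturbances, output feedback and a feedforward nonlinearity. Their design allows any growth rate $\theta$ and any reaction coefficient $c$. It measures the first ODE state $X_1$ and the boundary value $u(1,t)$.

Without the nonlinearity the second measurement is redundant, because every heat mode is observable from $X_1$. It is therefore natural to ask when this sensor is really needed. Let $\theta^*(n,c)$ be the supremum of the growth rates that a controller using only $X_1$ can handle. Put

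$$\lambda_k=c-k^2\pi^2\ \ (k\ge0),\qquad h=\sum_{\lambda_k>0}\lambda_k,\qquad \rho=\frac{\log(2+h)}{h}\ \ (c>0).$$

For the class of nonlinearities in Assumption 2 below, we prove that $\theta^*=\infty$ when $c\le0$, and that for $c>0$

$$\theta^*(3,c)=\frac1c,\qquad\quad \theta^*(n,c)\asymp\min\{\rho,\rho^{\,n-2}\}\quad(n\ge4).$$

The implied constants depend only on $n$. Since $h\sim\frac{2}{3\pi}c^{3/2}$ as $c\to\infty$, the two cases differ in nature. In dimension three only the largest eigenvalue matters. From dimension four on, the sum of the unstable eigenvalues decides, with a logarithm that is both attainable and unavoidable.

That sum is familiar from data-rate theorems [13], from their extension to nonlinear observations [10], and from quadratic stabilization under sector-bounded errors [6]. Here the sensor is exact and has no prescribed capacity, and the controller is arbitrary. The closest work in spirit is [5]. For a scalar plant with random multiplicative observation noise, it shows that nonlinear control can beat linear control, and that every controller fails when the plant is unstable enough. We know of no earlier determination of the threshold for the present cascade.

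Several ingredients are borrowed. The heat equation is inverted by flatness [9]. The controller alternates excitation and feedback in the spirit of [4], uses moving-horizon estimation [11], and adapts a range as in [2]. Our use of Blaschke products to estimate exponential sums follows Newman [14], and the bound for linear controllers uses the conformal mapping idea of [7]. No result of [1] is needed in the proofs.

Section 2 states the problem and Section 3 treats well-posedness. Section 4 constructs the controller, Section 5 proves the matching obstructions, and Section 6 concludes. The remaining proofs are in the Appendix.

## 2 Problem statement

### 2.1 Problem formulation

Let $n\ge3$ and $m=n-2$. The plant is

$$\dot X=AX+Bu(0,t)+f(t,X)+B_1d_1(t),\tag{1}$$

$$u_t=u_{xx}+cu+d_2(x,t),\qquad 0<x<1,\tag{2}$$

$$u_x(0,t)=d_3(t),\qquad u_x(1,t)=U(t)+d_4(t).\tag{3}$$

Here $AX=(X_2,\dots,X_n,0)^T$, $B=(0,\dots,0,1)^T$, and $B_1\in\mathbb R^n$ is unknown. The initial state $(X_0,u_0)$ lies in $\mathbb R^n\times L^2(0,1)$, and $\|\cdot\|$ is the $L^2$ norm. **Only $X_1$ is measured.**

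### 2.2 Assumptions and discussion

**Assumption 1.** The disturbances are measurable, and $D=|B_1d_1|+\|d_2\|+|d_3|+|d_4|$ is locally bounded.

**Assumption 2.** The function $f$ is measurable in $t$ and locally Lipschitz in $X$, uniformly on bounded time intervals. Moreover $f_{n-1}=f_n=0$ and

$$|f_i(t,X)|\le\theta\sum_{j=i+2}^n|X_j|,\qquad 1\le i\le n-2.$$

We denote this class by $\mathcal F_\theta$. The bound is that of [1], and as in [1] the controller knows $\theta$ but not $f$. Unlike [1], we let $f$ depend on time. Among our negative results, only Theorem 8(ii) uses this freedom.

A *controller* is any map from continuous signals $X_1$ to locally bounded measurable signals $U$ such that $X_1|_{[0,t]}$ determines $U|_{[0,t]}$. It need not be linear, continuous or time-invariant.

**Definition 3.** A controller is *$\theta$-stabilizing* if there are $K,\mu>0$ such that the following holds for all $f\in\mathcal F_\theta$, all disturbances and all initial states. Every closed-loop solution on an interval $[0,t_0]$, $t_0\ge0$, extends to $[0,\infty)$, and every solution satisfies

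$$|X(t)|+\|u(\cdot,t)\|\le Ke^{-\mu t}\big(|X_0|+\|u_0\|\big)+K\sup_{[0,t]}D.\tag{4}$$

Throughout, $C$ denotes positive constants that depend only on $n$.

## 3 Well-posedness

Let $U$ be locally bounded and write $u=\sum_k u_k(t)\cos k\pi x$. The mild solution of (2)–(3) satisfies

$$|\dot u_k-\lambda_ku_k|\le2(|U|+D),\qquad |u_k(0)|\le2\|u_0\|.\tag{5}$$

Since $\sum_{\lambda_k<0}|\lambda_k|^{-1}<\infty$, the solution is continuous in $L^2$ and $u(0,\cdot)=\sum_ku_k$ is locally integrable. By the linear growth of $f$, equation (1) has a unique global solution.

Fix a time unit $\ell>0$ and set $Z_j(s)=\ell^{\,j-n}X_j(\ell s)$. Define

$$\gamma=\theta\ell^{-m},\qquad \delta=\theta\max_{1\le k<m}\ell^{-k},$$

with $\delta=0$ when $n=3$. For $j<n$ we have $Z_j'=Z_{j+1}+g_j+b_j$, where $|b_j|\le\ell^{\,j+1-n}D$ and

$$|g_1|\le\gamma|Z_n|+\delta\sum_{3\le k<n}|Z_k|,\qquad |g_j|\le\delta\sum_{k\ge j+2}|Z_k|\quad(j\ge2).\tag{6}$$

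Because $f_n=0$, we can write $Z_n=q+z$. Here $q$ is the response with $U=0$, and $z$ is the response to $U$ from rest without disturbances. Neither depends on $f$ once $U$ is given.

Introduce the finite-dimensional, translation-invariant real space

$$\mathcal E=\big\{v:\ v'\in\operatorname{span}\{e^{\ell\lambda_ks}:\lambda_k\ge0\}\big\}.$$

In proving (4) at a given time, causality lets us set the later disturbances to zero. We therefore assume that $D$ is bounded and put

$$\Delta_i=e^{-\mu i}\big(|X_0|+\|u_0\|\big)+\sup D,\qquad 0<\mu<\tfrac\ell2\min_{\lambda_k<0}|\lambda_k|.$$

"Gevrey" will mean Gevrey of order $3/2$ on compact intervals.

**Lemma 4.**

(a) For every integer $W\ge0$ there is $K=K(c,\ell,W)$ such that, for every $i\ge0$, some $q_i^*\in\mathcal E$ satisfies $|q-q_i^*|\le K\Delta_i$ on $[i-W,i+2]\cap[0,\infty)$.

(b) Every Gevrey function $z$ that vanishes for $s\le0$ is produced by the control

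$$U(t)=\sum_{j\ge1}\frac{(\partial_t-c)^j\,\partial_t[z(t/\ell)]}{(2j-1)!}.\tag{7}$$

The right-hand side is local in $z$ and vanishes for $z\in\mathcal E$.

The proof is in Appendix A. Thus the controller may choose $z$ directly, and its main task is to estimate and cancel $q$.

## 4 Global exponential disturbance-to-state stabilization

### 4.1 A robust observability inequality

For a continuous function $v$ and an integer $j$, let

$$I_j(v)=\int_{[0,1]^m}v(j+s_1+\dots+s_m)\,ds,\qquad \Phi_j(v)=|I_j(v)|-\gamma\sum_{k=0}^m\binom mk|v(j+k)|.$$

The term $I_j(v)$ is the effect of an error $v$ in $Z_n$ on an $m$-th difference of $Z_2$. The subtracted term is the amount that the leading part of $g_1$ can conceal. We need $G\ge1$ and an integer $W\ge m$ such that

$$\max_{[0,2]}|v|\le G\max_{-W\le j\le-m}\Phi_j(v)\qquad\text{for all }v\in\mathcal E.\tag{8}$$

**Lemma 5.**

(a) If $n=3$, $c>0$ and $\theta c<\tanh(\ell c/2)$, then (8) holds for some $G$ and $W$.

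(b) There is $\eta_1=\eta_1(n)>0$ such that, if $\ell c\le\eta_1$ and $\gamma\le\eta_1$, then (8) holds with $G=Ce^{C\ell h}$ and some $W$.

The proof is in Appendix B. It is essential that the bound in (b) does not involve $\dim\mathcal E$.

### 4.2 Observer and controller design

Assume (8). Fix a Gevrey function $\chi$ with values in $[0,1]$, equal to $0$ for $s\le1/2$ and to $1$ for $s\ge1$.

Let $1/\varepsilon\ge2$ be an integer. Choose a Gevrey *probe* $p$, supported in $[0,\varepsilon]$ with $|p|\le1$, which equals each $r\in\varepsilon\mathbb Z\cap[-1,1]$ on some interval $J_r\subset[0,\varepsilon]$ of positive length.

On $[i,i+1]$, $i\ge0$, the controller applies (7) with

$$z(s)=-\hat q_{i-1}(s)-\chi(s-i)\kappa_i(s)+w_i\chi'(s-i)-a_i\,p(s-i).\tag{9}$$

Here $\hat q_{-1}=0$ and $\hat q_i=\hat q_{i-1}+\kappa_i$, with $\kappa_i\in\mathcal E$. The pieces join to form a Gevrey function. Let $\bar Z=Z_n+a_ip(\cdot-i)$ on $[i,i+1]$, so that $\bar Z$ is $Z_n$ without the probe. It remains to choose $w_i$, $a_i$ and $\kappa_i$.

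**Outer loop.** The nominal dynamics of $Z^\flat=(Z_1,\dots,Z_{n-1})$ with input $w_i\chi'(s-i)$ give a sampled linear system. Its matrix has a single Jordan block, and the last entry of its input vector is $\int\chi'=1$. By the Hautus test it is controllable, and observable from $Z_1(i)$.

Let $w_i$ be the output of a deadbeat observer-based controller for this system, with state $\xi_i$ and $\xi_0=0$. The nominal closed-loop matrix is nilpotent and depends only on $n$.

**Readings.** Let $y_i(a_ir)$ be the mean slope of $Z_1$ on $i+J_r$. Extend $y_i$ to $\mathbb R$ by linear interpolation on $[-a_i,a_i]$ and by constants outside. If $a_i=0$, let $y_i$ be the constant obtained from $J_0$. Define the residual

$$\mathcal R_j(v)=\Big|I_j(v)-\sum_{k=0}^m(-1)^{m-k}\binom mk\,y_{j+k}\big(v(j+k)\big)\Big|.$$

A hypothesis $v$ for $\bar Z$ is thus tested on the readings during which $Z_n$ would be nearly zero if the hypothesis were true.

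**Amplitude and correction.** On $[0,i]$ the controller knows the function

$$\zeta_i:=\bar Z-q+\hat q_{i-1}=\sum_{j<i}\big[(1-\chi(\cdot-j))\kappa_j+w_j\chi'(\cdot-j)\big].\tag{10}$$

Set $a_i=0$ and $\kappa_i=0$ for $i\le W$. For $i>W$, set

$$a_i=2^{m+1}G\Big(\max_{i-1-W\le j<i}|y_j(0)|+\max_{[i-1-W,\,i]}|\zeta_i|\Big),\tag{11}$$

$$\kappa_i\in\operatorname*{arg\,min}_{\kappa\in\mathcal E}\ \max_{i-W\le j\le i-m}\mathcal R_j(\kappa+\zeta_i),\tag{12}$$

with ties broken by a fixed rule. A minimizer exists because the $y_j$ are bounded and continuous, and $\max_j|I_j(\kappa)|$ is coercive by (8).

On each half of $[i,i+1]$, the control is determined by measurements taken up to the start of that half. The closed loop therefore has a unique global solution.

### 4.3 Stability analysis of the closed-loop system

**Theorem 6.** There is $\eta_0=\eta_0(n)>0$ such that a $\theta$-stabilizing controller of the form (7), (9)–(12) exists in each of the following cases:

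(i) $c\le0$, with $\theta$ arbitrary;

(ii) $n=3$, $c>0$ and $\theta c<1$;

(iii) $n\ge4$, $c>0$ and $\theta\le\eta_0\min\{\rho,\rho^{n-2}\}$.

The control $|U(t)|$ also satisfies a bound of the form (4).

**Proof.** We first assume (8) and $\gamma,\delta\le1$, and choose $\ell$ in the last step. Constants $K$ may depend on $n,c,\ell,G,W$. Until $\varepsilon$ is fixed, they do not depend on it. Define

$$E_i=\max_{[i,i+2]\cap[0,\infty)}|q-\hat q_i|,\qquad O_i=\big(|\bar Z(i)|-a_i\big)_+,$$

$$S_i=|\xi_i|+|w_i|+E_{i-1}+E_i+\max_{[i,i+1]}\big(|Z^\flat|+|\bar Z|\big),$$

$$\nu_i=\delta S_i+K\varepsilon(S_i+a_i)+K\Delta_i,$$

with $K$ large enough. We write $\nu_i^*$ and $S_i^*$ for maxima over $\max(0,i-W')\le j\le i$. The length $W'$ depends only on $n$ and $W$, and may grow from line to line.

**First step: the readings.** On $[i,i+\varepsilon]$ we have $\bar Z=q-\hat q_{i-1}$. The function $q_i^*-\hat q_{i-1}\in\mathcal E$ is bounded by $S_i+K\Delta_i$ on $[i,i+1]$. By equivalence of norms on $\mathcal E$, its derivative there is at most $K(S_i+\Delta_i)$. Together with (6), this gives

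$$|\bar Z(s)-\bar Z(i)|+|Z_2(s)-Z_2(i)|\le C\nu_i\qquad\text{on }[i,i+\varepsilon].$$

On $i+J_r$ we have $Z_n=\bar Z-a_ir$. Averaging $Z_1'=Z_2+g_1+b_1$ over this interval yields

$$|y_i(\sigma)-Z_2(i)|\le\gamma|\bar Z(i)-\sigma|+C\nu_i\tag{13}$$

at the nodes $\sigma=a_ir$. Interpolation adds at most $\varepsilon a_i$, so (13) holds for $|\sigma|\le a_i$. For all other $\sigma$ it holds with $O_i$ added on the right.

Let $\nabla$ be the unit forward difference and let $\mathsf Av(s)=\int_s^{s+1}v$. These operators commute, and $\nabla Z_k=\mathsf A(Z_{k+1}+g_k+b_k)$. Hence

$$\nabla^mZ_2=\mathsf A^mZ_n+\sum_{k=2}^{n-1}\nabla^{n-1-k}\mathsf A^{k-1}(g_k+b_k).$$

The probe on $[i,i+1]$ has $L^1$ norm at most $\varepsilon a_i$. By (6),

$$|\nabla^mZ_2(j)-I_j(\bar Z)|\le C\max_{j\le k\le j+m}\nu_k.$$

Combining this with (13), we obtain for every continuous $v$

$$\Big|\mathcal R_j(v)-|I_j(v-\bar Z)|\Big|\le\gamma\sum_{k=0}^m\binom mk|(v-\bar Z)(j+k)|+C\max_{j\le k\le j+m}(\nu_k+O_k).\tag{14}$$

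When $v=0$, the terms $O_k$ can be omitted.

**Second step: the probing amplitude.** Let $i>W$. Taking $v=0$ in (14) gives

$$\Phi_j(\bar Z)\le2^m\max_{j\le k\le j+m}|y_k(0)|+C\max_{j\le k\le j+m}\nu_k.$$

On $[i-1-W,i]$, the function $q_{i-1}^*-\hat q_{i-1}\in\mathcal E$ equals $\bar Z-\zeta_i+(q_{i-1}^*-q)$. Also, $\Phi_j$ is $2^{m+1}$-Lipschitz in the supremum norm. So (8), translated by $i-1$, and (11) give

$$E_{i-1}\le a_i+CG\nu_i^*.$$

Since $|\bar Z(i)|\le E_{i-1}$, it follows that

$$O_i\le CG\nu_i^*.\tag{15}$$

For $i\le W$ we have $\hat q_i=0$, so $O_i+E_i\le K\Delta_i$ by (5). Thus (15) holds for all $i$.

We also need an upper bound on $a_i$. The probe vanishes on $J_0$, so $|y_j(0)|\le CS_j+K\Delta_j$. On $[j,j+1]$ we have $|\kappa_j|\le E_{j-1}+E_j\le S_j$. Only indices $j\ge i-1-W$ contribute to (10) on the window in (11). Equivalence of norms gives

$$a_i\le K(S_i^*+\Delta_i).\tag{16}$$

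**Third step: the estimation error.** Let $i>W$. For $\kappa=q_i^*-\hat q_{i-1}$ we have $\kappa+\zeta_i-\bar Z=q_i^*-q$. By (14) and (15), the minimum in (12) is at most $CG\nu_i^*$.

For the minimizer, $\kappa_i+\zeta_i-\bar Z=\hat q_i-q$. Using (14) again,

$$\Phi_j(\hat q_i-q)\le CG\nu_i^*,\qquad i-W\le j\le i-m.$$

Applying (8) to $\hat q_i-q_i^*$, we get

$$E_i\le CG^2\nu_i^*.\tag{17}$$

As noted above, this also holds for $i\le W$.

**Fourth step: small gain.** On $[i,i+1]$,

$$\bar Z-w_i\chi'=(1-\chi)(q-\hat q_{i-1})+\chi\,(q-\hat q_i).$$

The nominal equation for $Z^\flat$ is therefore perturbed by a term whose $L^1(i,i+1)$ norm is at most $CP_i$, where

$$P_i=E_{i-1}+E_i+\gamma S_i+\nu_i.$$

The outer loop is nilpotent, so $S_i\le C\max_{\max(0,i-2n)\le j\le i}P_j$. Its initial value is absorbed in the term $K\Delta_i$ of $\nu_i$. Inserting (16) and (17),

$$S_i\le\big(C\gamma+CG^2\delta+K\varepsilon\big)S_i^*+K\Delta_i.$$

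Hence there is $\eta_2=\eta_2(n)\in(0,1]$ such that, if

$$\gamma+G^2\delta\le\eta_2,\tag{18}$$

we can fix $\varepsilon$ so that $S_i\le\frac12S_i^*+K\Delta_i$.

Now decrease $\mu$ until $e^{\mu W'}\le3/2$. Maximizing $S_i/\Delta_i$ over any finite initial range of indices gives $S_i\le4K\Delta_i$. (If $\Delta_i\equiv0$, the solution is zero.) By (16), $|Z|\le K\Delta_i$ on $[i,i+1]$.

**Fifth step: the control and the PDE state.** The term $\hat q_{i-1}$ in (9) does not contribute to (7). After translation by $i$, the other terms lie in a fixed finite-dimensional space. Thus

$$|U|\le K(S_i+a_i)\le K\Delta_i\qquad\text{on }[\ell i,\ell(i+1)].$$

By (5), the stable part of $u$ is at most $K\Delta_i$ in $L^2(0,1)$ on this interval. The $L^1$ norm in time of its trace at $x=0$ obeys the same bound. So $X_n(t)-X_n(\ell i)$ differs by at most $K\Delta_i$ from

$$\sum_{\lambda_k\ge0}u_k(\ell i)\int_0^{t-\ell i}e^{\lambda_kr}\,dr.$$

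These finitely many integrals are linearly independent functions of $t$. The remaining modes are therefore also bounded by $K\Delta_i$, and (4) follows.

**Sixth step: choice of $\ell$.** It remains to satisfy (8) and (18).

In case (i), $h=0$ and $\gamma,\delta\to0$ as $\ell\to\infty$. Lemma 5(b) applies with $G=C$, and (18) holds for large $\ell$.

In case (ii), $\delta=0$. For large $\ell$ we have both $\theta c<\tanh(\ell c/2)$ and $\gamma=\theta/\ell\le\eta_2$, so Lemma 5(a) applies.

In case (iii), $c\rho$ is bounded on $(0,\infty)$, since $h\ge c$ and $h\asymp c^{3/2}$ at infinity. Take $\ell=\eta\rho$, with $\eta=\eta(n)\le1$ so small that $\ell c\le\eta_1$ and $Ce^{C\ell h}\le C(2+h)^{1/4}$. Then

$$\gamma\le\eta_0\eta^{-m},\qquad \delta\le\eta_0\eta^{-m}\min\{1,\rho\}.$$

The quantity $(2+h)^{1/2}\min\{1,\rho\}$ is bounded. For small $\eta_0$, Lemma 5(b) therefore applies and (18) holds. ∎

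The estimate $\hat q_i$ grows with $q$, but it never has to be stored. Formulas (7) and (10)–(12) use only finitely many recent corrections and readings, all of size at most $K\Delta_i$.

## 5 Limits of stabilization without the boundary sensor

The obstruction for $n\ge4$ uses a free motion of the heat equation that is small in the past and then, for a short time, grows much faster than any single mode.

**Lemma 7.** Let $c$ be large and $0<\omega\le h/4$. There is a linear combination $\varphi$ of the functions $e^{\lambda_kt}$, $\lambda_k>1$, such that

$$\varphi(0)=1,\qquad|\varphi(t)|\le e^t\ \text{ for }t\le0,\qquad\dot\varphi\ge\omega\varphi\ \text{ on }\big[0,\,h/(2\omega^2)\big].$$

The proof is in Appendix C.

**Theorem 8.** There is $c_0=c_0(n)$ such that no $\theta$-stabilizing controller exists in either of the following cases:

(i) $c>0$ and $\theta c\ge1$;

(ii) $n\ge4$, $c\ge c_0$ and $\theta\ge16\,(12n\log h/h)^{n-2}$.

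In both cases, a controller with the extension property of Definition 3 has an unbounded closed-loop solution, without disturbances, for some $f\in\mathcal F_\theta$.

**Proof of (i).** Take $f=(-X_3/c,0,\dots,0)^T$. The plant is linear, and with $U=0$ it has the solution

$$X_1=0,\qquad X_j=c^{\,j-n}e^{ct}\ \ (j\ge2),\qquad u=ce^{ct}.$$

Adding it to a closed-loop solution gives another closed-loop solution. At least one of the two is unbounded.

**Proof of (ii).** We construct plants indexed by sequences of digits, such that the output reveals each digit too late. Set

$$\omega=\frac{h}{12n\log h},\qquad\theta=16\omega^{-m},\qquad T=\frac h{4\omega^2},\qquad N=\Big\lceil\frac{2T}\theta\Big\rceil,\qquad\tau=\frac TN.$$

It suffices to treat this value of $\theta$. For large $c$,

$$e^{\omega T}=h^{3n},\quad \frac1h\le T\le1,\quad \tau\le\frac\theta2\le\frac12,\quad \omega\tau\le1,\quad N+2\le h^m.$$

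**First step: profiles.** Let $\varphi_n=\varphi$ be given by Lemma 7, and define

$$\varphi_j(t)=\int_{-\infty}^t\varphi_{j+1}\quad(3\le j<n),\qquad\varphi_2(t)=\tau\sum_{l\ge0}\varphi_3(t-l\tau).$$

All these functions are bounded by $2e^t$ for $t\le0$. For $0\le r\le t\le2T$ we have $1\le\varphi(t-r)\le e^{-\omega r}\varphi(t)$. Integrating repeatedly, and using $\tau/(1-e^{-\omega\tau})\le2/\omega$ for $j=2$, we obtain

$$|\varphi_j(t)|\le2\omega^{\,j-n}\varphi(t)+C,\qquad0\le t\le2T,\quad2\le j\le n.\tag{19}$$

Let $T\le t\le2T$ and $3\le j\le n$. Keep only the part $[t-1/\omega,t]$ of the repeated integral over $[0,t]$. This gives

$$\varphi_j(t)\ge\frac{\omega^{\,j-n}}{(n-j)!}\,\varphi(t-1/\omega)-C\ge h^{3n-m}\varphi(t-T).\tag{20}$$

In particular, $\varphi_3$ is positive and increasing on $[T,2T]$. For the same $t$ and $2\le j\le n$, (19) and the bound for negative times give

$$(N+2)\sum_{l\ge1}e^{lT/2}|\varphi_j(t-lT)|\le Ch^{m+1}\varphi(t-T)\le\frac\theta{16}\min\{\varphi_3(t),\varphi_n(t)\}.\tag{21}$$

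The last inequality uses (20) and $\theta/16\ge h^{-m}$. Finally, (19) and (20) imply

$$|\varphi_2(t')|\le\frac\theta4\varphi_n(t),\qquad T\le t'\le t\le2T.\tag{22}$$

**Second step: a family of plants.** For a sequence $\alpha=(\alpha_0,\alpha_1,\dots)$ with values in $\{1,\dots,N+2\}$, put

$$\psi_{j,k}(t)=e^{kT/2}\varphi_j(t+T-kT),\qquad q_j^\alpha=\sum_{k\ge0}\alpha_k\psi_{j,k}.$$

All exponents exceed $1$, so these series converge in the span of the unstable exponentials. Take $X_1(0)=0$ and $X_j(0)=q_j^\alpha(0)$ for $j\ge2$. Let $u_0$ be the cosine polynomial whose free trace at $x=0$ is $\dot q_n^\alpha$.

We take $f_j=0$ for $j\ge3$. Then $X_j=q_j^\alpha+z_j$ for $j\ge3$, where $z_j$ depends only on $U$, and does so causally.

Call $[kT,(k+1)T]$ *stage $k$*. On this stage let $r_j=\sum_{l>k}\alpha_l\psi_{j,l}$. By (21),

$$|r_j|\le\frac\theta{16}\min\{\psi_{3,k},\psi_{n,k}\}.\tag{23}$$

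Choose smooth functions $\sigma$ and $\Gamma$ such that:

- $\sigma(0)=0$, $\sigma=1$ outside $(-1,1)$, and $|\sigma'|\le2$;
- $\Gamma=0$ on $[-\frac14,\frac14]$, $\Gamma(x+1)=\Gamma(x)+1$, and $|\Gamma'|\le4$.

Let $t_i=i\tau$. On an interval $[t_i,t_{i+1})$ in stage $k$, put $M_i=\psi_{3,k}(t_i)/4$ and

$$g(t,X_3)=(t-t_i)X_3+r_2(t_i)\,\sigma(X_3/M_i),$$

$$f_2=\frac{\partial g}{\partial X_3}\,X_4,\qquad f_1=-g+\psi_{2,k}(t_i)\,\Gamma\Big(\frac{r_n(t)-X_n}{\psi_{n,k}(t)}\Big).$$

By (23), $|\partial g/\partial X_3|\le\tau+\theta/2\le\theta$. Hence $|f_2|\le\theta|X_4|$ and $|g|\le\theta|X_3|$. The last term of $f_1$ vanishes at $X_n=0$ by (23), and is $\theta$-Lipschitz in $X_n$ by (22). Since $n\ge4$, it follows that $f\in\mathcal F_\theta$.

**Third step: the output.** Define

$$R_i=q_2^\alpha(t_i)+\tau\sum_{l=1}^iz_3(t_l).$$

Then $R_0=X_2(0)$ and $R_{i+1}=R_i+\tau X_3(t_{i+1})$. Suppose that

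$$X_2(t_i)=R_i,\qquad|X_3(t_i)|\ge M_i.\tag{24}$$

By the choice of $f_2$, the function $X_2-g$ is constant on $[t_i,t_{i+1})$, and by (24) it equals $R_i-r_2(t_i)$. Write $Y_j=z_j+\sum_{l<k}\alpha_l\psi_{j,l}$ for $j\ge3$. The argument of $\Gamma$ is $-\alpha_k-Y_n/\psi_{n,k}$. The digit $\alpha_k$ therefore cancels in $\dot X_1=X_2+f_1$, leaving

$$\dot X_1=\sum_{l<k}\alpha_l\psi_{2,l}(t_i)+\tau\sum_{l=1}^iz_3(t_l)+\psi_{2,k}(t_i)\,\Gamma\Big(-\frac{Y_n(t)}{\psi_{n,k}(t)}\Big).\tag{25}$$

For a given $U$, this does not depend on $\alpha_k,\alpha_{k+1},\dots$. If in addition $|X_3(t_{i+1})|\ge M_i$, then

$$X_2(t_{i+1})=R_i+\tau X_3(t_{i+1})=R_{i+1}.$$

**Fourth step: choice of the digits.** Fix a controller with the extension property. At the start of stage $k$, the digits $\alpha_0,\dots,\alpha_{k-1}$ have been fixed and the others are free.

At each of the $N+1$ grid points of this stage, discard any value of $\alpha_k$ for which

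$$\big|\alpha_k+Y_3(t_i)/\psi_{3,k}(t_i)\big|<\tfrac12.$$

At most one value is discarded each time, so at least one survives the stage. Fix such a value, and then begin stage $k+1$ at the same instant. By (23), every surviving sequence satisfies $|X_3(t_i)|\ge\psi_{3,k}(t_i)/4$ at the points already tested, whatever its later digits are.

We construct the control along with this procedure. The induction hypothesis is that one pair $(X_1,U)$ on $[0,t_i]$ belongs to a closed-loop solution of every surviving plant, and that all these solutions satisfy (24). This holds for $i=0$.

Extend the solution of one surviving plant to $t_{i+1}$, and apply the same $U$ to the others. By (25) they all produce the same $X_1$, so they too are closed-loop solutions. Now discard at $t_{i+1}$. Since $\psi_{3,k}$ increases on stage $k$, the survivors satisfy $|X_3(t_{i+1})|\ge M_i$. The third step and the discarding rule then give (24) at $i+1$.

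In the limit we obtain a single sequence $\alpha$, hence a single plant and initial state, with a closed-loop solution satisfying

$$|X_3(kT)|\ge\tfrac14e^{kT/2}\varphi_3(T)\longrightarrow\infty.\qquad∎$$

**Corollary 9.** Let $c>0$. For $n=3$, a $\theta$-stabilizing controller exists if and only if $\theta c<1$. For $n\ge4$,

$$C^{-1}\min\{\rho,\rho^{n-2}\}\le\theta^*(n,c)\le C\min\{\rho,\rho^{n-2}\}.$$

**Proof.** Theorems 6 and 8 give everything except the upper bound for $c<c_0$. In that range $h\le Cc$ and $\rho\ge1/C$. Hence Theorem 8(i) gives $\theta^*\le1/c\le C\min\{\rho,\rho^{n-2}\}$. ∎

For large $c$, finite-dimensional linear time-invariant controllers cannot reach these rates.

**Proposition 10.** Let $c>0$, and consider a finite-dimensional linear time-invariant controller with input $X_1$. Suppose that the closed loop has no eigenvalue with positive real part for any of the terms $f=(aX_n,0,\dots,0)^T$, $|a|\le\theta$. Then $\theta\le Ch^{-(n-2)}$.

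The proof is in Appendix D. As $c\to\infty$, such controllers lose a factor of order at least $\sqrt c$ when $n=3$, and at least $(\log c)^{n-2}$ when $n\ge4$.

## 6 Conclusion

The PDE sensor in the cascade of [1] is needed only when the reaction-diffusion equation has a positive eigenvalue and the growth rate reaches a threshold. We have found this threshold exactly for $n=3$. For $n\ge4$, with time-dependent nonlinearities allowed, we have found it up to factors depending only on $n$.

The change at $n=4$ has a concrete cause. Together, $f_1$ and $f_2$ can imitate a sample-and-hold device, which limits what fast probing can learn. For $n=3$ the term $f_2$ is absent.

For $n\ge4$, the exact constant remains open, as does the question whether autonomous nonlinearities alone give the same order. We have not tried to optimize the gain in (4), which may be very large.

## Appendix A. Proof of Lemma 4

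(a) Let $s_0=\max(0,i-W)$, and let $u_k$ be the modes for $U=0$. Define $q_i^*\in\mathcal E$ by

$$q_i^*(s_0)=q(s_0),\qquad(q_i^*)'(s)=\ell\sum_{\lambda_k\ge0}u_k(\ell s_0)e^{\ell\lambda_k(s-s_0)}.$$

The window has length at most $W+2$. On it, the finitely many modes with $\lambda_k\ge0$ differ from these exponentials by at most $K\sup D$, by (5). The disturbance $B_1d_1$ contributes at most $K\sup D$ to $q-q_i^*$. The stable modes contribute at most

$$K\sum_{\lambda_k<0}\frac{e^{\lambda_k\ell s_0}\|u_0\|+\sup D}{|\lambda_k|}\le K\Delta_i.$$

(b) We use the series of [9]. With $v(t)=\partial_t[z(t/\ell)]$, set

$$u(x,t)=\sum_{j\ge0}\frac{x^{2j}}{(2j)!}(\partial_t-c)^jv(t).$$

On compact intervals $|(\partial_t-c)^jv|\le K^{j+1}j!^{3/2}$, so the series converges with all its derivatives. It solves the undisturbed equation from rest, with $u_x(0,t)=0$ and $u(0,t)=v(t)$. Its flux at $x=1$ is (7). For $v=e^{\lambda_kt}$ the sum is $e^{\lambda_kt}\cos k\pi x$, whose flux at $x=1$ is zero. ∎

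## Appendix B. Proof of Lemma 5

(a) Let $0\ne v\in\mathcal E$. As $j\to+\infty$, the ratio $v(j+s)/v(j)$ tends to $e^{\ell\lambda s}$ uniformly on $[0,1]$, for some $\lambda\in[0,c]$. Hence

$$\frac{\Phi_j(v)}{|v(j)|}\longrightarrow\frac{1+e^{\ell\lambda}}{\ell}\Big(\frac{\tanh(\ell\lambda/2)}\lambda-\theta\Big),$$

where the quotient is read as $\ell/2$ at $\lambda=0$. The quotient decreases in $\lambda$, so the limit is positive.

The open sets $\{\Phi_j>0\}$ thus cover the unit sphere of $\mathcal E$, and finitely many of them suffice. Homogeneity, translation invariance and equivalence of norms give (8).

(b) Set $r=1/(4me^{10})$ and $\eta_1=\min\{r/4,\,2^{-m}/6\}$. For $0\neq v\in\mathcal E$ let $V(s)=e^{\beta s}v(s)$, where $\beta=r/(4\dim\mathcal E)$.

Then $V$ is annihilated by $\prod_k(\partial_s-\beta_k)$, where the numbers $\beta_k$ are $\beta$ and the $\beta+\ell\lambda_j$ with $\lambda_j\ge0$. They satisfy $0<\beta_k\le r/2$ and $\sum\beta_k\le\ell h+1$. Put

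$$M(s)=\sup_{s'\le s}|V(s')|,\qquad Q=\log\frac3r+\frac{8(\ell h+1)}r.$$

*Growth in the complex plane.* We claim that

$$|V(s+\zeta)|\le e^{Q+r|\zeta|}M(s),\qquad s\in\mathbb R,\ \zeta\in\mathbb C.\tag{26}$$

By translation, take $s=0$. The function $\hat V(p)=\int_{-\infty}^0e^{-ps}V(s)\,ds$ is strictly proper and rational, with denominator $\prod(p-\beta_k)$. On the disc

$$\Omega=\{|p+\tfrac12|\le\tfrac12\}=\{-\operatorname{Re}p\ge|p|^2\}$$

we have $|p^2\hat V(p)|\le M(0)$. The function

$$\frac{p^2\hat V(p)}{1+2p}\prod_k\frac{p-\beta_k}{p-\beta_k+2\beta_k(1+p)}$$

has all its poles inside $\Omega$ and is bounded at infinity. On $\partial\Omega$, both $1+2p$ and each factor of the product have modulus one. By the maximum principle, the function is bounded by $M(0)$ outside $\Omega$.

On the whole circle $|p|=r$ we therefore have

$$|\hat V(p)|\le3r^{-2}M(0)\prod_k(1+8\beta_k/r).$$

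The formula $V(\zeta)=-\frac1{2\pi i}\oint_{|p|=r}e^{p\zeta}\hat V(p)\,dp$ now proves (26).

*A point where $v$ varies slowly.* Let $b=Q/r$. Normalize so that $M(-4b)=1$, and choose $s_0\le-4b$ with $|V(s_0)|=1$. Consider

$$F(\zeta)=V(s_0+\zeta)\,e^{-Q\zeta^2/b^2}.$$

For $\zeta=b(x+iy)$, (26) gives

$$|F(\zeta)|\le\exp\big(Q(1+|x|-x^2+|y|+y^2)\big).$$

So $|F|$ attains its maximum $F_*\ge1$ on $\mathbb R$ at some $\zeta_*$ with $|\zeta_*|\le2b$. Also $|F|\le e^{4Q}$ on the strip $|y|\le1$. By the three lines theorem, $|F(\zeta)|\le F_*e^{4r|\operatorname{Im}\zeta|}$ on that strip.

Put $s_*=s_0+\zeta_*\le-2b$. For $|\zeta|\le1/r$ we have $Q|2\zeta_*\zeta+\zeta^2|/b^2\le5$ and $\beta|\zeta|\le1$. Hence

$$|v(s_*+\zeta)|\le e^{10}|v(s_*)|,\qquad |\zeta|\le1/r.$$

The Schwarz lemma gives $|v(s_*+\zeta)-v(s_*)|\le\frac12|v(s_*)|$ for $|\zeta|\le m$.

*Conclusion.* We have $|v(s_*)|\ge|V(s_*)|\ge F_*\ge1$. For $j=\lfloor s_*\rfloor\le-m$, it follows that

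$$\Phi_j(v)\ge\big(\tfrac12-\tfrac32\,2^m\gamma\big)|v(s_*)|\ge\tfrac14.$$

On the other hand, (26) at $s=-4b$ gives $\max_{[0,2]}|v|\le e^{6Q}$. Thus every nonzero $v\in\mathcal E$ satisfies

$$\max_{[0,2]}|v|<5e^{6Q}\,\Phi_j(v)$$

for some $j\le-m$. By compactness of the unit sphere, finitely many $j$ suffice. This proves (8) with $G=5e^{6Q}\le Ce^{C\ell h}$. ∎

## Appendix C. Proof of Lemma 7

Let $\beta_k=\lambda_k-1$ for $\lambda_k>1$, and let $H=\sum\beta_k$. For large $c$ we have $H\ge h/2$. Write

$$\Pi(p)=\prod_k\frac{p+\beta_k}{p-\beta_k}=1+\sum_k\frac{a_k}{p-\beta_k}=\sum_{j\ge0}b_jp^{-j},$$

$$E(t)=\sum_ka_ke^{\beta_kt}=\sum_{j\ge0}b_{j+1}\frac{t^j}{j!}.$$

Then $E(0)=b_1=2H$ and $\dot E(0)=b_2=2H^2$.

*Negative times.* The identity $\Pi(-\beta_l)=0$ reads $\int_{-\infty}^0E(s)e^{\beta_ls}\,ds=1$. Consequently

$$E(t)=\int_{-\infty}^0E(s)E(s+t)\,ds.$$

At $t=0$ this gives $\int_{-\infty}^0E^2=2H$. The Cauchy–Schwarz inequality then gives $|E(t)|\le2H$ for $t\le0$.

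*Positive times.* As a power series in $1/p$, the function $\log\Pi$ has nonnegative coefficients and begins with $2H/p$. Differentiating with respect to $1/p$ gives $(j+1)b_{j+1}\ge2Hb_j>0$. Hence $E>0$ and $(tE)''\ge2HE$ for $t\ge0$. The ratio $w=\dot E/E$ therefore satisfies

$$t(\dot w+w^2)+2w\ge2H,\qquad w(0)=H\ge2\omega.$$

If $w$ first reaches $\omega$ at time $t$, then $\dot w(t)\le0$, and so $t\omega^2\ge2H-2\omega\ge h/2$.

The function $\varphi(t)=e^tE(t)/(2H)$ thus has all the required properties. ∎

## Appendix D. Proof of Proposition 10

Assume $\theta>0$, and let the controller have transfer function $N/P$, with $N$ and $P$ coprime. For $\operatorname{Re}s>0$, the plant has an exponential solution with $X_n=e^{st}$ and

$$U=s\sqrt{s-c}\,\sinh\sqrt{s-c}\ e^{st},\qquad X_1=s^{1-n}(1+as^m)e^{st}.$$

By hypothesis, for $|a|\le\theta$ the entire function

$$\Psi_a(s)=P(s)\,s^n\sqrt{s-c}\,\sinh\sqrt{s-c}-N(s)(1+as^m)$$

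has no zero with $\operatorname{Re}s>0$. Taking $s=c$ shows that $\theta c^m<1$.

Put $\zeta=\theta^{1/m}s$ and $F(\zeta)=-\zeta^mN(s)/\Psi_0(s)$, so that $\Psi_a=\Psi_0\,(1+aF/\theta)$. Then $F$ is analytic in the right half-plane and omits $(-\infty,-1]\cup[1,\infty)$. It satisfies $F(\zeta_k)=\zeta_k^m$ at the points $\zeta_k=\theta^{1/m}\lambda_k>0$.

The map $\phi(w)=w/(1+\sqrt{1-w^2})$ sends this slit plane into the unit disc. So $\phi(F(\zeta))-\phi(\zeta^m)$ is analytic and bounded by $2$ on $|\zeta-\frac12|<\frac12$, and it vanishes at the $\zeta_k$.

Suppose that $\theta^{1/m}h\to\infty$ along a sequence of such closed loops. Then $h/c\to\infty$, and so $c\to\infty$. The eigenvalues in $(0,c/2]$ carry a fixed fraction of $h$. Hence the sum of the $\zeta_k\in(0,\frac12)$ tends to infinity.

Each such $\zeta_k$ is its own distance to the boundary of the disc $|\zeta-\frac12|<\frac12$. Factoring out the corresponding Blaschke products shows that $\phi(F(\zeta))-\phi(\zeta^m)\to0$ locally uniformly in that disc.

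By Montel's theorem, a subsequence of $\phi\circ F$ converges to an analytic function on the right half-plane, bounded by $1$ and equal to $\phi(\zeta^m)$ on $(0,1)$. This limit is not constant and takes the value $1$ at $\zeta=1$, which contradicts the maximum principle. ∎
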